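# Exact Hellinger Certificates for Blackbox Functions of Independent Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking metrics, hypothesis tests and learning algorithms all act on several independent samples. The standard way to certify them under a Hellinger shift is to compute the distance between the two product distributions and apply a one-sample bound. This is how Weber et al. (2022) certify the AUC, and it is also Le Cam's two-point argument. Each step is sharp, but their combination is not. We ask for the optimal certificate. For two samples, we show that the worst blackbox function is always the AND or the OR of two biased bits. This gives the exact worst-case AUC in closed form at every radius. For any number $k$ of samples, we prove the corresponding formula whenever either error probability is below an absolute constant. In particular, at radius $\rho$ it holds without restriction once $k\rho^2$ exceeds an absolute constant. In these regimes we obtain the sharp form of Le Cam's inequality for product measures, which asymptotically doubles the classical lower bound on the testing error. We also determine the best non-adaptive local measurement for discriminating copies of two pure quantum states.

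## 1. Introduction

A robustness certificate turns a score measured on one distribution into a guarantee on all nearby distributions. Weber et al. (2022) showed that, for Hellinger balls, a Gram determinant provides such a guarantee for any bounded blackbox function. For the classification error their bound cannot be improved.

The AUC is different, because it depends on two independent inputs, one from each class. Weber et al. regard the pair as a single input and enlarge the radius accordingly. The resulting certificate also covers shifts that correlate the two inputs, although such shifts cannot occur. This raises the question of what can be certified when independence is taken into account.

Formally, let $f:\mathcal Z_1\times\dots\times\mathcal Z_k\to[0,1]$ be a score, and let $P=\bigotimes_i P_i$ and $Q=\bigotimes_i Q_i$. We want to determine

$$
\Gamma_k(a):=\inf\big\{\mathbb E_Q f:\ \mathbb E_P f\ge a,\ \ H(P_i,Q_i)\le\rho\ \text{ for all } i\big\}. \tag{1}
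$$

The infimum runs over all spaces, distributions and scores, so $\Gamma_k$ is the best certificate that depends only on the in-domain score $a$. A loss $\ell\in[0,M]$ is covered by taking $f=1-\ell/M$. Problem (1) is not convex, since the set of product distributions is not.

| Reference | Setting | Precision |
|---|---|---|
| Le Cam (1973); Weber et al. (2022) | joint Hellinger distance given | exact for $k=1$ |
| Acín et al. (2005) | an equivalent quantum testing problem | optimal error exponent |
| Avital et al. (2026) | total variation of given products | up to constant factors |
| Theorem 2.2 | problem (1), $k=2$ | exact |
| Theorem 2.3 | problem (1), any $k$, one error small | exact |

*Table 1: Bounds for functions of independent samples.*

The contributions are the following.

- We solve (1) completely for two samples, which yields the optimal AUC certificate.
- We solve (1) for every $k$ when the in-domain error or the certified score is below an absolute constant. For each fixed radius, this covers all scores $a$ for all sufficiently large $k$.
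- We derive sharp bounds for classical hypothesis testing and for quantum state discrimination.

## 2. Distributional Robustness for Functions of Independent Samples

We first describe two candidate worst cases and then state when they are optimal.

**Definition 2.1 (Affinity and angle).** For distributions with densities $p,q$, the affinity is $A(P,Q)=\int\sqrt{pq}=1-H^2(P,Q)$. To a radius $\rho\in(0,1)$ we associate the angle $\theta=\arccos(1-\rho^2)$, and we write $C=\cos^k\theta$.

Affinities multiply, so $A(P,Q)\ge C$ in (1). With $a=\mathbb E_Pf$ and $b=\mathbb E_Qf$, the Cauchy–Schwarz inequality gives

$$
A(P,Q)\le\sqrt{ab}+\sqrt{(1-a)(1-b)},\qquad\text{hence}\qquad b\ge\Big(C\sqrt a-\sqrt{1-C^2}\sqrt{1-a}\Big)_+^2 . \tag{2}
$$

For binary scores, this is the Gramian certificate of Weber et al. at the enlarged radius.

Now let each sample be a bit. Bernoulli distributions with parameters $\cos^2\varphi$ and $\cos^2\varphi'$, where $\varphi,\varphi'\in[0,\pi/2]$, have affinity $\cos(\varphi-\varphi')$. Take $f$ to be the AND or the OR of $k$ identically distributed bits, with $\mathbb E_Pf=a$. Moving each bit through the angle $\theta$ lowers the score to, respectively,

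$$
\begin{aligned}
U_k(a)&=\cos^{2k}\Big(\min\big\{\arccos a^{1/(2k)}+\theta,\ \tfrac\pi2\big\}\Big),\\
O_k(a)&=1-\cos^{2k}\Big(\big(\arccos (1-a)^{1/(2k)}-\theta\big)_+\Big).
\end{aligned}
$$

Thus $\Gamma_k\le\min\{U_k,O_k\}$.

For two samples, the converse has a geometric explanation. In a worst case, the conditional scores under $P$ and $Q$, given the first sample, lie on a hyperbola. The second sample can then be represented by a polygon with these points as vertices. If there are three such points, the middle one can slide along the hyperbola in a way that preserves both scores and reduces the shift of the second sample. This is incompatible with optimality, so each sample is a bit.

**Theorem 2.2 (Two samples).** *Let $k=2$ and $a\in[0,1]$.*

1. *Even if the two samples are given different radii in $(0,1)$, the infimum in (1) is attained by Bernoulli distributions with $f=\mathrm{AND}$ or $f=\mathrm{OR}$.*
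2. *For equal radii, $\Gamma_2(a)=\min\{U_2(a),O_2(a)\}$.*

For $k\ge3$, sliding would destroy the product structure of the remaining samples. We instead round each likelihood ratio to a bit and show that the rounding error costs more than it can gain.

**Theorem 2.3 (Any number of samples).** *There is an absolute constant $\alpha_0>0$ such that, for all $k\ge2$ and $\rho\in(0,1)$,*

$$
\Gamma_k(a)=\min\{U_k(a),O_k(a)\} \tag{3}
$$

*whenever $1-a\le\alpha_0$ or the right-hand side is at most $\alpha_0$. In particular, (3) holds for every $a\in[0,1]$ if $C^2\le\alpha_0$, and hence if $2k\rho^2\ge\ln(1/\alpha_0)$.*

The proofs are in Appendix A. We make three observations.

First, the extremal samples for equal radii are identically distributed. The formulas therefore remain exact if (1) is restricted to i.i.d. samples.

Second, wherever (3) holds with $a<1$ and $\Gamma_k(a)>0$, it is strictly better than (2). Equality in (2) would require a constant likelihood ratio on each level set of $f$. For AND and OR, the ratio takes $k$ different values on one of these sets.

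Third, $\alpha_0$ does not depend on $k$ or $\rho$, but we have not computed it, and the proof would give a very small value. Theorem 2.2 involves no such constant.

## 3. Certifying Rankings and Tests

### 3.1. AUC Score

For a scoring model $h$, let $\mathrm{AUC}_P(h)=\mathbb P[h(X_+)\ge h(X_-)]$, where $X_\pm\sim P_\pm$ are independent draws from the two classes.

**Corollary 3.1 (Optimal AUC certificate).** *If $\mathrm{AUC}_P(h)=a$ and $H(P_\pm,Q_\pm)\le\rho$, then*

$$\mathrm{AUC}_Q(h)\ge\min\{U_2(a),O_2(a)\}.$$

*For every $a$ and $\rho$, equality holds for a model with four score values and no ties between classes.*

*Proof.* The bound is Theorem 2.2. For equality, give each example a bit. Let positives score $3$ or $1$, and negatives $2$ or $4$, according as the bit is $1$ or $0$. A pair is then ranked correctly exactly when both bits are $1$. With scores $4,2$ for positives and $1,3$ for negatives, it is ranked correctly exactly when at least one bit is $1$. ∎

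### 3.2. Finite Sample Results

The certificate is nondecreasing in $a$, so any lower confidence bound may be substituted for $a$. Let $\hat a$ be the empirical AUC on $n_+$ positive and $n_-$ negative held-out examples. By the two-sample inequality of Hoeffding (1963),

$$\mathbb P[\hat a-a\ge t]\le e^{-2\min(n_+,n_-)t^2}.$$

With probability at least $1-\delta$, every admissible shift therefore satisfies

$$
\mathrm{AUC}_Q(h)\ge\Gamma_2\bigg(\Big(\hat a-\sqrt{\tfrac{\ln(1/\delta)}{2\min(n_+,n_-)}}\Big)_+\bigg).
$$

### 3.3. Hypothesis Testing

The smallest sum of the two error probabilities of a test between $P$ and $Q$ is $1-\mathrm{TV}(P,Q)$. Le Cam's inequality bounds it below by $1-\sqrt{1-C^2}$, which is asymptotic to $C^2/2$ as $C\to0$.

**Corollary 3.2 (Sharp Le Cam inequality for products).** *Suppose $H(P_i,Q_i)\le\rho$ for all $i\le k$, where $k\ge2$. If $k=2$ or $C^2\le\alpha_0$, then*

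$$
\mathrm{TV}(P,Q)\le T_k(\theta):=\max_{0\le\varphi\le\pi/2-\theta}\big[\cos^{2k}\varphi-\cos^{2k}(\varphi+\theta)\big],
$$

*with equality for suitable i.i.d. bits. Moreover, for every even $k$ and every $\rho$,*

$$
1-\mathrm{TV}(P,Q)\ge C^2-2C^3 ,
$$

*and the value $C^2$ is attained.*

*Proof.* Maximize $a-\Gamma_k(a)$ over $a$. Both branches of (3) give $T_k(\theta)$.

For even $k$, apply the case $k=2$ to the two halves of the sample, each of which has affinity at least $c=\sqrt C$. Put $s=\sqrt{1-c^2}$ and $t=\tan\varphi$. The error sum at angle $\varphi$, minus $c^4$, equals

$$
\cos^4\!\varphi\,\Big[(1-c^4)\big((1+t^2)^2-1\big)+(c-st)^4-c^4\Big]\ge\cos^4\!\varphi\,\big[2s^2t^2-4c^3st\big]\ge-2c^6 .
$$

The AND test with $\varphi=0$ has error sum $C^2$. ∎

Theorem 2.3 also gives the exact sample-size bound implied by the Hellinger distance. For $k\ge2$ and $\delta\le\alpha_0$, some pair at distance at most $\rho$ can be tested from $k$ samples with both errors at most $\delta$ if and only if

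$$
\arccos\delta^{1/(2k)}-\arccos(1-\delta)^{1/(2k)}\le\theta .
$$

### 3.4. Quantum State Discrimination

Let $\psi,\chi$ be equally likely pure states with $|\langle\psi,\chi\rangle|=\cos\theta$. A non-adaptive local strategy measures each of $k$ copies with a POVM chosen in advance, possibly a different one for each copy. It then processes the outcomes arbitrarily.

**Corollary 3.3.** *Let $k\ge2$. If $k=2$ or $C^2\le\alpha_0$, the least error probability of such a strategy is $(1-T_k(\theta))/2$. It is attained by repeating one projective measurement and taking a unanimity vote.*

*Proof.* For any POVM $(M_z)$, the outcome distributions satisfy

$$\cos\theta\le\sum_z|\langle\psi,M_z\chi\rangle|\le\sum_z\sqrt{p_zq_z},$$

so Corollary 3.2 applies. Conversely, choose phases so that $\langle\psi,\chi\rangle>0$. Project each copy on the unit vector in the real plane of the two states that has angle $\varphi$ from $\psi$ and $\varphi+\theta$ from $\chi$. This produces the extremal bits. ∎

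## 4. Comparison with the Gramian Certificate

Table 2 evaluates (2) and Corollary 3.1. The gain is small at small radii. Since Corollary 3.1 is sharp, no certificate based only on the in-domain AUC can gain more. The relative gain increases with the radius and reaches about one half in the last column.

| In-domain AUC | Certificate | $\rho=0.1$ | $0.2$ | $0.3$ | $0.4$ | $0.5$ |
|---|---|---|---|---|---|---|
| 0.9 | Gramian | .752 | .565 | .370 | .198 | .074 |
| 0.9 | exact | .756 | .577 | .394 | .234 | .114 |
| 0.8 | Gramian | .621 | .423 | .240 | .099 | .018 |
| 0.8 | exact | .629 | .445 | .278 | .132† | .026† |

*Table 2: Certified AUC. A dagger marks entries where OR is the worst case.*

## 5. Related Work

The closest earlier work is the AUC certificate of Weber et al. (2022). Ma and Lejeune (2020) train models for distributionally robust AUC over Wasserstein balls. Movahhedrad et al. (2026) study AUC comparisons under changes of population mix and use a pairwise Hellinger bound as a comparator.

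Without product structure, sharp inequalities between $f$-divergences reduce to finite alphabets (Guntuboyina et al., 2013), and Appendix A.1 starts with a reduction of this standard kind. Its first-order conditions are those of $f$-divergence robust optimization (Ben-Tal et al., 2013). For products, Kontorovich (2024) and Avital et al. (2026) estimate total variation, and Pensia et al. (2024) characterize the sample complexity of testing. These results apply to individual instances and lose constant factors, whereas ours are exact in the worst case. Problem (1) is the Hellinger counterpart of the optimal composition problem in differential privacy (Kairouz et al., 2015).

The unanimity vote is due to Acín et al. (2005). They consider $\varphi=0$ and show that it has the optimal error exponent. They also show that adaptive local measurements attain the collective error $(1-\sqrt{1-C^2})/2$, so Corollary 3.3 gives the exact cost of forgoing adaptivity. Higgins et al. (2011) optimize a common projective measurement numerically.

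As $K\to0$, Proposition A.1 becomes a mean–variance bound on the positive part of a sum of independent variables. Li and Prokhorov (2024) put forward two-point extremizers for that problem, and we do not use their results. The rounding argument is in the spirit of Friedgut et al. (2002).

## 6. Conclusion

We have shown that independence strictly improves Hellinger certificates, and that the extremal blackbox functions are AND and OR. The result is complete for two samples, and hence for the AUC. For every fixed radius it is also complete for all large $k$. We have not proved (3) in the remaining range, where $k\ge3$, $k\rho^2$ is bounded and neither error is small. We conjecture that it holds there too.

## A. Proofs

Put $\Theta_k(a,b)=\arccos b^{1/(2k)}-\arccos a^{1/(2k)}$. Then

$$
b\ge U_k(a)\iff\Theta_k(a,b)\le\theta,\qquad b\ge O_k(a)\iff\Theta_k(1-b,1-a)\le\theta .
$$

Both $U_k$ and $O_k$ are nondecreasing. The lower bound in (3) therefore follows once we show, for $a=\mathbb E_Pf$ and $b=\mathbb E_Qf$, that

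$$
\min\{\Theta_k(a,b),\ \Theta_k(1-b,1-a)\}\le\theta. \tag{4}
$$

The *exchange* $(P,Q,f)\mapsto(Q,P,1-f)$ swaps the two terms in (4). After relabelling bits, it also swaps AND and OR.

### A.1. Proof of Theorem 2.2, part 1

Write the constraints as $\mathbb E_Pf\ge a$ and $A(P_i,Q_i)\ge c_i$, with $c_i\in(0,1)$. Let $m$ be the infimum of $\mathbb E_Qf$.

**Existence and degenerate cases.** Let $p,q$ be the densities of $P_1,Q_1$ with respect to $(P_1+Q_1)/2$. Let $s(z)=\mathbb E_{P_2}f(z,\cdot)$ and $t(z)=\mathbb E_{Q_2}f(z,\cdot)$. The mean of the vector $(p,q,\sqrt{pq},ps,qt)$ lies in the convex hull of its range. By Carathéodory's theorem, we may replace the first space by six points without changing the affinity or either score. The same applies to the second space, so $m$ is attained by compactness. Call a feasible configuration on finite spaces *optimal* if $\mathbb E_Qf=m$.

If $m=0$, the first inequality in (2) gives $1-a\ge c_1^2c_2^2$. Then OR with $P_i(0)=c_i^2$ and $Q_i(0)=1$ is optimal. If $a=1$, it gives $m\ge c_1^2c_2^2$. Then AND with $P_i(1)=1$ and $Q_i(1)=c_i^2$ is optimal. From now on, $m>0$ and $a<1$.

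**Step 1: the hyperbola.** Take any optimal configuration and discard atoms that are null under both distributions. Write $p_j,q_j,s_j,t_j$ for the masses and conditional scores of the atoms of the first space. Temporarily adjoin two null atoms, on which $f\equiv1$ and $f\equiv0$.

As functions of the probability vectors $p,q$, the quantities

$$\textstyle\sum p_js_j-a,\qquad m-\sum q_jt_j,\qquad\sum\sqrt{p_jq_j}-c_1$$

are concave and are never all strictly positive. By separation, there are $\lambda,\mu,\zeta\ge0$, not all zero, such that for all $p,q$,

$$
\lambda\Big(\sum p_js_j-a\Big)+\mu\Big(m-\sum q_jt_j\Big)+2\zeta\Big(\sum\sqrt{p_jq_j}-c_1\Big)\le0. \tag{5}
$$

At our configuration each term is nonnegative, so each vanishes. If $\zeta=0$, placing $p$ and $q$ on the adjoined atoms gives $\lambda(1-a)+\mu m\le0$, which is impossible. Thus $\zeta>0$ and $A(P_1,Q_1)=c_1$.

Every original atom has $p_j,q_j>0$. Otherwise, moving mass $\delta$ onto the vanishing entry would gain order $\sqrt\delta$ in (5) and lose only $O(\delta)$. With $w_j=\sqrt{q_j/p_j}$, stationarity gives constants $x,y$ such that

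$$
\lambda s_j=x-\zeta w_j,\qquad \mu t_j=\zeta/w_j-y. \tag{6}
$$

Since $c_1<1$, the $w_j$ are not all equal, and hence $\lambda,\mu>0$. Atoms with equal $w_j$ have equal $(s_j,t_j)$ and can be merged. We may therefore assume $w_1<\dots<w_n$, where $n\ge2$ is the number of distinct conditional scores $s_j$.

The same reasoning applies to the second sample. In particular, *every optimal configuration has $A(P_2,Q_2)=c_2$.*

**Step 2: the polygon.** Suppose $f(j,z)<f(j+1,z)$ for some atom $z$ of the second space. Raise $f(j,z)$ by $\delta/p_j$ and lower $f(j+1,z)$ by $\delta/p_{j+1}$. This preserves $\mathbb E_Pf$ and lowers $\mathbb E_Qf$ by $\delta Q_2(z)(w_{j+1}^2-w_j^2)>0$, a contradiction. Hence

$$1\ge f(1,\cdot)\ge\dots\ge f(n,\cdot)\ge0 .$$

The successive differences define a Markov kernel from the second space to $\{0,\dots,n\}$. Apply this kernel, and replace the second pair and the score by

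$$
P_2(l)=s_l-s_{l+1},\qquad Q_2(l)=t_l-t_{l+1},\qquad f(j,l)=\mathbf 1\{l\ge j\}, \tag{7}
$$

where $s_0=t_0=1$ and $s_{n+1}=t_{n+1}=0$. All conditional scores $s_j,t_j$ are unchanged, and a Markov kernel cannot decrease the affinity. The new configuration is therefore optimal.

**Step 3: sliding.** Suppose $n\ge3$, and let $g_j=\sqrt{p_jq_j}$. Perturb $w_2$ slightly. Define $(s_2,t_2)$ by (6) and the second pair by (7). Adjust $g_1,g_2,g_3$ so that we still have

$$\textstyle\sum g_j/w_j=\sum g_jw_j=1,\qquad\sum g_j=c_1 .$$

This is a nonsingular Vandermonde system, and its solution stays positive for small perturbations. Set $p_j=g_j/w_j$ and $q_j=g_jw_j$. By (6),

$$\mathbb E_Pf=(x-\zeta c_1)/\lambda,\qquad\mathbb E_Qf=(\zeta c_1-y)/\mu,$$

so both scores are unchanged. In $A(P_2,Q_2)$ only the atoms $l=1,2$ change. Together they contribute

$$
\frac{2\zeta}{\sqrt{\lambda\mu}}\Big[\sinh\Big(\tfrac12\ln\frac{w_2}{w_1}\Big)+\sinh\Big(\tfrac12\ln\frac{w_3}{w_2}\Big)\Big].
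$$

This is strictly convex in $\ln w_2$ for $w_1<w_2<w_3$, so one direction of perturbation increases it. We obtain an optimal configuration with $A(P_2,Q_2)>c_2$, contradicting Step 1. Thus, in every optimal configuration, each sample has exactly two distinct conditional scores on its non-null atoms.

**Step 4: conclusion.** In (7) we now have $n=2$. The atoms $l=0,1,2$ have the distinct conditional scores $0,p_1,1$, so one of them is null. It is not $l=1$, because $s_1>s_2$. If it is $l=2$, then $f=1$ only at $(j,l)=(1,1)$, which is AND. If it is $l=0$, then $f=0$ only at $(2,1)$, which is OR. ∎

### A.2. Proof of Theorem 2.2, part 2

By part 1 and the exchange, it suffices to prove (4) for AND, where the two bits may have different biases. We may assume $b<a$. Let $P_i(1)=\cos^2\varphi_i$, $x=\sqrt a=\cos\varphi_1\cos\varphi_2$ and $y=\sqrt b$.

If $\varphi_i+\theta\le\pi/2$ for both $i$, then $y\ge\cos(\varphi_1+\theta)\cos(\varphi_2+\theta)$. Equivalently,

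$$
x-y\le\sin\theta\,\sin(\varphi_1+\varphi_2+\theta). \tag{8}
$$

Otherwise $x\le\sin\theta$. In either case, $x-y\le\sin\theta$.

Put $\Theta=\Theta_2(a,b)$, and write $x=\cos^2\varphi$ and $y=\cos^2(\varphi+\Theta)$. Then

$$
x-y=\sin\Theta\,\sin(2\varphi+\Theta). \tag{9}
$$

**Case $x+y\ge1$.** Here $2\varphi+\Theta\le\pi/2$. Also

$$\cos(\varphi_1+\varphi_2)=2x-\cos(\varphi_1-\varphi_2)\ge\cos2\varphi,$$

so $\varphi_1+\varphi_2\le2\varphi$. If $\theta<\Theta$, then (8) applies and contradicts (9). Hence $\Theta\le\theta$.

**Case $x+y<1$.** Let $\kappa(v)=\arccos\big((1-v^2)^{1/4}\big)$, so that $\Theta_2(1-b,1-a)=\kappa(x)-\kappa(y)$. It is enough to show that

$$\kappa(x)-\kappa(y)\le\arcsin(x-y)\qquad\text{for }0\le y<x,\ \ x+y\le1 .$$

The inverse of $\kappa$ is the sine followed by the increasing concave map $r\mapsto r\sqrt{2-r^2}$. Thus $\kappa$ is convex, and translating $x,y$ upwards reduces the claim to $x+y=1$.

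In that case, (9) gives $\arcsin(x-y)=\Theta_2(x^2,y^2)$. With $h(v)=v^{3/2}-v^2$, it follows that

$$
\arcsin(x-y)-\big(\kappa(x)-\kappa(y)\big)=\frac14\int_{y^2}^{x^2}\Big(h(v)^{-1/2}-h(1-v)^{-1/2}\Big)\,dv .
$$

The integrand is odd about $1/2$. It is nonnegative for $v\le1/2$, because

$$h(v)-h(1-v)=(\sqrt v-\sqrt{1-v})(1-\sqrt v)(1-\sqrt{1-v}).$$

Since $x^2+y^2\le1$, the integral is nonnegative. ∎

### A.3. An inequality for products of independent variables

**Proposition A.1.** *There is an absolute constant $\eta_0>0$ with the following property. Let $K>0$, and let $W_i=1+KX_i\ge0$, $i\le k$, be independent with $\mathbb EX_i=\varepsilon_i$ and $\mathbb EX_i^2\le\varepsilon_i$. Put $W=\prod_iW_i$. If*

$$\eta:=(K+1)\sum_i\varepsilon_i\le\eta_0\qquad\text{and}\qquad\mathbb E[W;\,W\le4]\ge\tfrac14,$$

*then*

$$
\mathbb E(K+1-W^2)_+\le K\prod_i(1-\varepsilon_i). \tag{10}
$$

Equality holds in (10) when all $X_i$ are $\{0,1\}$-valued.

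*Proof.* The case $\eta=0$ is trivial. Constants in $O(\cdot)$ are absolute, and $o(\cdot)$ refers to $\eta\to0$, uniformly in all other data. Set

$$
\lambda=\sum_i\varepsilon_i,\qquad R=\sqrt{K+1},\qquad\sigma=K/R^2,\qquad u=R-1\in[\sigma R/2,\ \sigma R].
$$

Suppose that (10) fails. Then $F=\min(W,R)$ satisfies

$$
\mathbb EF^2<1+K\Big(1-\prod_i(1-\varepsilon_i)\Big)\le1+\eta. \tag{11}
$$

**Step 1: the factors are close to 1.** We claim that

$$
\sum_i\mathbb E\min\{(W_i-1)^2,R^2\}=o(\sigma^2). \tag{12}
$$

If $R<\eta^{-1/4}$, the sum is at most $K^2\lambda=\sigma^2R^2\eta\le\sigma^2\sqrt\eta$. So let $R\ge\eta^{-1/4}$. For small $\eta$ we then have $\sigma\ge1/2$ and $r:=R/64\ge4$.

Write $W_{-i}=\prod_{j\ne i}W_j$. Both $W_i$ and $W_{-i}$ have mean at most $e^\eta\le2$. Thus $\mathbb E[W;W_i\le\frac1{16}]\le\frac18$, and the hypothesis gives $\mathbb E[W;W_{-i}\le64]\ge\frac18$. By independence,

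$$\mathbb E[W_{-i};\,W_{-i}\le64]\ge\tfrac1{16}.$$

The nondecreasing function $w\mapsto\mathbb E\min(wW_{-i},R)$ therefore has slope at least $1/16$ on $[0,r]$. Let $\tilde W_i=\min(W_i,r)$. Since the centered variables $\mathbb E[F\mid W_i]-\mathbb EF$ are orthogonal projections of $F$ on mutually orthogonal subspaces,

$$
\sum_i\operatorname{Var}\tilde W_i\le256\sum_i\operatorname{Var}\mathbb E[F\mid W_i]\le256\operatorname{Var}F=O(1). \tag{13}
$$

Chebyshev's inequality now gives $\sum_i\mathbb P(W_i\ge r)=O(R^{-2})$. By Cauchy–Schwarz,

$$\sum_i\mathbb E(W_i-r)_+\le O(R^{-1})\sqrt{K^2\lambda}=O(\sqrt\eta).$$

Hence $\sum_i|\mathbb E\tilde W_i-1|=O(\sqrt\eta)$. The product $\tilde W=\prod_i\tilde W_i\le W$ thus has mean $1+O(\sqrt\eta)$ and, by (13), second moment $O(1)$. Consequently,

$$\mathbb EF\ge\mathbb E\tilde W-\mathbb E\tilde W^2/R\ge1-O(\eta^{1/4}).$$

With (11), this gives $\operatorname{Var}F=O(\eta^{1/4})$. Using (13) again, we get $\sum_i\mathbb E(\tilde W_i-1)^2=O(\eta^{1/4})$. This implies (12), because $r-1\ge R/128$.

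**Step 2: rounding.** Fix $\gamma=1/2000$. Call the index $i$ *heavy* if $W_i>1+\gamma u$, and *light* otherwise. Define

$$
\begin{gathered}
\pi_i=\mathbb P(i\text{ heavy}),\qquad\xi_i=(W_i-1)\mathbf 1\{i\text{ light}\},\qquad m_i=\mathbb E\xi_i/K,\qquad V_i=\mathbb E\xi_i^2,\\
B_i=\mathbb E[(1-X_i)^2;\,i\text{ heavy}]+\varepsilon_i-\mathbb EX_i^2,\qquad\Delta_i=\frac{V_i}{\sigma K}+B_i .
\end{gathered}
$$

Let $\bar\pi,V,B,\Delta$ be the sums of $\pi_i,V_i,B_i,\Delta_i$, and let $\bar m=\sum_i|m_i|$. The quantity $\Delta$ measures how far the $X_i$ are from bits. From (12), together with $B\le\bar\pi+\lambda$, we obtain

$$
V=o(\sigma^2),\qquad R^2\bar\pi=o(1),\qquad R^2\Delta=o(1). \tag{14}
$$

Splitting $\mathbb E[X_i(1-X_i)]$ into its light and heavy parts gives

$$m_i=(\varepsilon_i-\mathbb EX_i^2)+V_i/K^2-\mathbb E[X_i(1-X_i);\,i\text{ heavy}].$$

The first two terms lie in $[0,\min(\varepsilon_i,\Delta_i)]$. The third has absolute value at most $\sqrt{\varepsilon_iB_i}$. Hence $\bar m^2\le9\lambda\Delta$, and so

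$$
K^2\bar m^2+V^2=o(\sigma K\Delta),\qquad K\bar m=o(\sigma). \tag{15}
$$

Let $L=\prod_i(1+\xi_i)$, and let $L_{-j}$ be the same product without the $j$th factor. Put $S=\sum_i(\xi_i-\mathbb E\xi_i)$ and $S'=L-1-S$. Expand $L$ into the mutually orthogonal products of the variables $\xi_i-\mathbb E\xi_i$. The constant term and the linear coefficients are $1+O(K\bar m)$, and the higher terms have total second moment $O(V^2)$. The same holds for $L_{-j}$. Therefore

$$
\mathbb ES'^2=o(\sigma K\Delta),\qquad\mathbb E(L_{-j}-1)^2=O(V+K^2\bar m^2)=O(\sigma^2R^2\Delta). \tag{16}
$$

With $g(w)=(R^2-w^2)/K$, write $\mathbb E\,g(W)_+=\mathrm I+\mathrm{II}+\mathrm{III}$, where

$$
\mathrm I=\mathbb E[g(W);\text{all light}],\quad\mathrm{II}=\mathbb E[(-g(W))_+;\text{all light}],\quad\mathrm{III}=\mathbb E[g(W)_+;\text{some heavy}].
$$

**Step 3: the main term.** Let $\Lambda=\prod_i(1-\pi_i)=1-o(1)$. By independence,

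$$
\mathrm I=\Lambda\bigg[1-\frac1K\Big(\prod_i\Big(1+\frac{2Km_i+V_i}{1-\pi_i}\Big)-1\Big)\bigg].
$$

Since $1-\varepsilon_i=\mathbb E(1-X_i)^2+\varepsilon_i-\mathbb EX_i^2$, we also have

$$
\prod_i(1-\varepsilon_i)=\Lambda\prod_i\Big(1+\frac{-2m_i+V_i/K^2+B_i}{1-\pi_i}\Big).
$$

Expand both products to first order. The errors are $O((K^2\bar m^2+V^2)/K)$ and $O(\bar m^2+\Delta^2)$, and both are $o(\Delta)$. The terms in $m_i$ agree, and $1/K+1/K^2=1/(\sigma K)$. Thus

$$
\mathrm I=\prod_i(1-\varepsilon_i)-(1+o(1))\Delta. \tag{17}
$$

**Step 4: the light overshoot.** If all indices are light, then $W=L$. For $L>R$,

$$L^2-R^2\le\frac{R+1}{R-1}(L-1)^2\le\frac4\sigma(L-1)^2\le\frac{16}\sigma\Big(S'^2+S^2\mathbf 1\{S>u/2\}\Big).$$

By (15), each summand of $S$ is at most $2\gamma u$. Put $\tau=1/(2\gamma u)$, so that $\tau^2V=o(1)$. We use $e^x\le1+x+x^2$ for $x\le1$, and $x_+^3/6\le e^x-1-x$ for all $x$. These give

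$$\tfrac16\tau^3\,\mathbb ES_+^3\le e^{\tau^2V}-1\le2\tau^2V .$$

Hence $\mathbb E[S^2;S>u/2]\le48\gamma V$. With (16),

$$
\mathrm{II}\le768\gamma\frac V{\sigma K}+o(\Delta)\le\frac12\cdot\frac V{\sigma K}+o(\Delta). \tag{18}
$$

**Step 5: the heavy part.** We claim that, for $w=1+Kx>1+\gamma u$ and $v\ge0$,

$$
g(wv)_+\le\Big(1-\frac{\gamma^2}8\Big)(1-x)^2+O\Big(\frac{(v-1)^2}{\sigma^2}\Big). \tag{19}
$$

Let $c=\gamma^2/24$, and assume $g(wv)>0$. If $v<1-c\sigma$, then

$$g(wv)\le g(v)\le1+2(1-v)/\sigma=O\big((1-v)^2/\sigma^2\big).$$

If $v\ge1-c\sigma$, then $w<R/(1-c)$, and so

$$g(wv)=g(w)+w^2(1-v^2)/K\le g(w)+3c .$$

Here $g(w)=(1-x)^2-R^2x^2\le1-2x$. Positivity of $g(wv)$ therefore forces $x\in(0,1)$. Moreover, $Rx>\gamma R/(R+1)\ge\gamma/2$. Thus $g(wv)\le(1-x)^2-\gamma^2/8$, which proves (19).

If $j$ is heavy, then $W\ge W_jL_{-j}$, because all other heavy factors exceed $1$. The function $g$ is decreasing, and $L_{-j}$ is independent of $W_j$. Summing over $j$ and using (19), (16) and (14), we get

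$$
\mathrm{III}\le\Big(1-\frac{\gamma^2}8\Big)B+O(\bar\pi R^2\Delta)=\Big(1-\frac{\gamma^2}8\Big)B+o(\Delta). \tag{20}
$$

Adding (17), (18) and (20) gives

$$\mathbb E\,g(W)_+\le\prod_i(1-\varepsilon_i)-\Big(\frac{\gamma^2}8-o(1)\Big)\Delta .$$

For small $\eta_0$ this implies (10), a contradiction. ∎

### A.4. Proof of Theorem 2.3

Let $\alpha=1-\mathbb E_Pf$ and $\beta=\mathbb E_Qf$. Under either hypothesis of the theorem, a configuration violating (3) has $\min(\alpha,\beta)\le\alpha_0$. It therefore suffices to prove (4) under this condition.

Put $N(\alpha)=U_k(1-\alpha)$, which is at most $C^2$. Suppose that (4) fails, that is,

$$\beta<N(\alpha)\qquad\text{and}\qquad\alpha<N(\beta).$$

We may assume that $A(P_i,Q_i)=\cos\theta$ for all $i$. To arrange this, append to each sample an independent bit of suitable affinity, which $f$ ignores. Then $\int\sqrt{pq}=C$. After the exchange if necessary, we may also assume

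$$
\int f\sqrt{pq}\ge C/2. \tag{21}
$$

By Cauchy–Schwarz, (21) gives $\beta\ge C^2/4>\alpha/4$. Hence

$$\alpha\le4\alpha_0\qquad\text{and}\qquad N(\alpha)>\alpha/4 .$$

Also $\alpha>0$, since otherwise (2) would give $\beta\ge C^2$. Define $\varphi>0$ by $\cos^{2k}\varphi=1-\alpha$. As $N(\alpha)>0$, we have $\varphi+\theta<\pi/2$. Working under $P$, set

$$
\varepsilon=\sin^2\varphi,\qquad K=\frac{\tan(\varphi+\theta)}{\tan\varphi}-1,\qquad W_i=\frac{\cos\varphi}{\cos(\varphi+\theta)}\sqrt{\frac{q_i}{p_i}} .
$$

We check the three hypotheses of Proposition A.1.

*Moments.* We have

$$
\mathbb EW_i=\frac{\cos\varphi\cos\theta}{\cos(\varphi+\theta)}=1+K\varepsilon,\qquad\mathbb EW_i^2\le\frac{\cos^2\varphi}{\cos^2(\varphi+\theta)}=1+2K\varepsilon+K^2\varepsilon .
$$

Thus $X_i=(W_i-1)/K$ satisfies $\mathbb EX_i=\varepsilon$ and $\mathbb EX_i^2\le\varepsilon$.

*Smallness.* Here $\eta=k\sin\varphi\cos\varphi\tan(\varphi+\theta)$. For small $\alpha_0$, we have $k\sin^2\varphi\le-\ln(1-\alpha)\le2\alpha$. Since $k(N^{-1/k}-1)$ is nonincreasing in $k$ for fixed $N\in(0,1]$, and $k\ge2$,

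$$k\tan^2(\varphi+\theta)=k\big(N(\alpha)^{-1/k}-1\big)\le2N(\alpha)^{-1/2}\le4\alpha^{-1/2}.$$

So $\eta^2\le8\sqrt\alpha\le16\sqrt{\alpha_0}$. This is at most $\eta_0^2$ for a suitable absolute $\alpha_0$.

*Mass of $W$ below 4.* Dropping the part of $Q$ that is singular to $P$ gives

$$
\mathbb E[fW^2]\le\frac{1-\alpha}{N(\alpha)}\,\beta<1-\alpha. \tag{22}
$$

By (21), $\mathbb E[fW]\ge\mathbb EW/2\ge1/2$. By (22), $\mathbb E[fW;W>4]\le1/4$. Hence $\mathbb E[W;W\le4]\ge1/4$.

Proposition A.1 and (22) now give

$$
K(1-\alpha)=K(1-\varepsilon)^k\ge\mathbb E(K+1-W^2)_+\ge\mathbb E\big[f\,(K+1-W^2)\big]>K(1-\alpha),
$$

a contradiction. This proves (4), and with it (3).

The last assertion of the theorem follows from $U_k(a)\le C^2=(1-\rho^2)^{2k}\le e^{-2k\rho^2}$. ∎
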